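\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof for the Green List Watermark}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Text from a language model can be made recognizable by nudging each token toward a random ``green list.'' The main theorem of \citet{kgw} bounds the mean and variance of the number of green tokens in terms of the model's \emph{spike entropy}. We prove the mean bound in two displayed lines, using linearity of expectation and the inequality $\E[1/Z]\ge 1/\E[Z]$. The variance bounds take one more line. They depend on two conditions that the original statement omits, and we show by example that neither can be dropped. We also prove a one-sided variance bound, with the original constant, that needs neither condition.
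\end{abstract}

\section{Introduction}

A watermark for a language model is useful only if it leaves enough evidence in the generated text. In the scheme of \citet{kgw}, the evidence is a surplus of tokens from randomly chosen green lists, and their Theorem~4.2 guarantees this surplus when the model has enough entropy. The difficulty in proving it is that the watermarked probabilities have a random denominator. The original proof handles this by treating the expected probability of a green token as a function of the whole probability vector, and symmetrizing that function over permutations of the vocabulary.

In this work, we bound the conditional mean of the denominator directly. The resulting proof, given in full in Appendix~\ref{app:main}, has the following properties:
\begin{itemize}
\item It needs no permutations, no convexity in several variables, and no manipulation of fractions to eliminate the vocabulary size.
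\item It gives the original constants for every vocabulary size, green list size and logit bias.
\item The mean bound holds however the model depends on its earlier output.
\item It looks only at the colors of pairs of tokens, so it also covers other ways of drawing the green list.
\end{itemize}

\subsection{Notation \& Watermark basics}\label{sec:notation}

The vocabulary is $\{1,\dots,N\}$. Fix $\gamma\in(0,1)$ with $\gamma N$ an integer, and a logit bias $\delta>0$. Throughout,
\[
\alpha=e^\delta,\qquad c=1+(\alpha-1)\gamma,\qquad z=\frac{(1-\gamma)(\alpha-1)}{c},
\qquad\text{so that}\qquad c(1+z)=\alpha .
\]
Given a probability vector $p$ and a green list $G$, raising the green logits by $\delta$ produces the distribution
\begin{equation}\label{eq:boost}
\hat p_k=\begin{cases}\alpha p_k/Z,& k\in G,\\ p_k/Z,& k\notin G,\end{cases}
\qquad\text{where}\qquad Z=1+(\alpha-1)\sum_{i\in G}p_i .
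\end{equation}

At each step $t=1,\dots,T$, the model supplies a probability vector $p^{(t)}$, which may be random and may depend on all earlier steps. A green list $G_t$ of size $\gamma N$ is then drawn uniformly, independently of everything so far, and the token $s^{(t)}$ is sampled from \eqref{eq:boost}. As in the original theorem, the lists are truly random. The \emph{color} $Y_t$ is $1$ if $s^{(t)}\in G_t$ and $0$ otherwise, and the green count is $|s|_G=\sum_t Y_t$.

\subsection{A caveat: The variance bounds need extra conditions}

The original theorem converts an entropy lower bound $S^\star$ into a rate $q=\gamma\alpha S^\star/c$ and makes three claims:
\[
\E|s|_G\ge Tq,\qquad \Var|s|_G\le Tq(1-q),\qquad \Var|s|_G\le T\gamma(1-\gamma)\ \text{ if }\gamma\ge\tfrac12 .
\]
We prove the first exactly as stated. The other two are false in the generality in which they are printed. The original proof of both takes the colors to be independent, although the statement does not assume this. The proof of the second also substitutes a lower bound on a probability $x$ into $x(1-x)$, which is justified when that lower bound is at least $\frac12$ and can fail otherwise. We state these two conditions explicitly, and give counterexamples without them in Section~\ref{sec:attack}.

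\section{A first look: The hard red list}

The idea is easiest to see when half of the vocabulary is green and red tokens are forbidden. Suppose all $p_k$ are positive. A green token $k$ is then sampled with probability $p_k/M$, where $M=\sum_{i\in G}p_i$. Given that $k$ is green, each other token is green with probability at most $\frac12$, so $M$ has conditional mean at most $p_k+\frac12(1-p_k)=\frac12(1+p_k)$. Since $1/x$ is convex for $x>0$,
\[
\prob[k\text{ is green and is sampled}]=\frac{p_k}{2}\,\E\Big[\frac1M\Bigm|k\in G\Big]\ge\frac{p_k}{1+p_k}.
\]
The right side is one term of the spike entropy defined below. The proof for the soft watermark is the same calculation with $Z$ in place of $M$.

\section{Analysis of the green count}

We use the measure of spread introduced by \citet{kgw}.

\begin{definition}
The \emph{spike entropy} of a probability vector $p$, at modulus $z$, is
\[
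S(p,z)=\sum_k\frac{p_k}{1+zp_k}.
\]
\end{definition}

Here is their theorem, with the two conditions in place.

\begin{theorem}\label{thm:main}
Generate $T$ tokens as in Section~\ref{sec:notation}. Let $S^\star\ge0$ be a constant such that
\begin{equation}\label{eq:entropy}
\frac1T\sum_{t}S(p^{(t)},z)\ge S^\star
\end{equation}
with probability one, or merely in expectation. Put $q=\dfrac{\gamma\alpha S^\star}{1+(\alpha-1)\gamma}$. Then
\begin{equation}\label{eq:mean}
\E|s|_G\ge Tq .
\end{equation}
If the colors $Y_1,\dots,Y_T$ are independent, or merely uncorrelated, then also
\begin{align}
\Var|s|_G&\le Tq(1-q)&&\text{when }q\ge\tfrac12,\label{eq:varq}\\
\Var|s|_G&\le T\gamma(1-\gamma)&&\text{when }\gamma\ge\tfrac12.\label{eq:vargamma}
\end{align}
\end{theorem}

\noindent\textbf{Remark.} The colors are independent if the vectors $p^{(t)}$ are fixed in advance, or if each is drawn independently of the earlier steps. The condition on $q$ costs nothing when $\gamma\ge\frac12$. Indeed, every probability vector has spike entropy at least $1/(1+z)$, so we may always take $S^\star\ge1/(1+z)$, which means $q\ge\gamma$. Then \eqref{eq:varq} applies, and it is strictly stronger than \eqref{eq:vargamma} whenever $S^\star>1/(1+z)$.

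\subsection{Sensitivity without independence}

A detector misses the watermark only when the green count is too small. For this side of the distribution, the original constants are valid for every model and every $q$. The following supplement, proved in Appendix~\ref{app:onesided}, is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:onesided}
Suppose \eqref{eq:entropy} holds with probability one, and define $q$ as above. Then there is a random variable $W$ such that
\[
|s|_G\ge W,\qquad \E W=Tq,\qquad \Var W\le Tq(1-q).
\]
\end{theorem}

If $q\ge\gamma\ge\frac12$, this also gives $\Var W\le T\gamma(1-\gamma)$, so all three original claims hold for $W$.

\medskip
\noindent\textbf{Missed detections.} Cantelli's inequality states that a random variable with variance at most $v$ falls at least $a>0$ below its mean with probability at most $v/(v+a^2)$. Applied to $W$, it yields
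\[
\prob\big[|s|_G\le Tq-a\big]\le\frac{Tq(1-q)}{Tq(1-q)+a^2}.
\]
This is exactly the guarantee that Cantelli's inequality would draw from the theorem as originally printed.

\section{Attacking the variance bounds}\label{sec:attack}

We now remove the two conditions, one at a time.

\medskip
\noindent\textbf{A rate below one half.} Take $\gamma=\frac14$ and $\alpha=3$, so that $c=\frac32$ and $z=1$. Let every $p^{(t)}$ be uniform. The colors are then independent fair bits, and $\Var|s|_G=T/4$. The spike entropy is exactly $N/(N+1)$. With this value as $S^\star$ we get $q=\frac{N}{2(N+1)}<\frac12$, and hence
\[
Tq(1-q)<T/4=\Var|s|_G .
\]
For instance, $N=4$ gives a claimed bound of $0.24\,T$ against a true variance of $0.25\,T$. By increasing $N$ and lowering $S^\star$ we obtain a counterexample for every $q\in[0,\frac12)$. The threshold in \eqref{eq:varq} is therefore the best possible.

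\medskip
\noindent\textbf{Dependent colors.} Take $N=2$, $\gamma=\frac12$ and $\alpha=3$, so that $c=2$ and $z=\frac12$. The choice $S^\star=\frac23$ is valid for every model and gives $q=\frac12$. Both variance bounds then read $T/4$.

Let $p^{(1)}=(\frac12,\frac12)$. If the first token is $1$, the model keeps using $(\frac12,\frac12)$, and each later token is green with probability $\frac34$. If the first token is $2$, the model switches to $(0,1)$, and each later token is green with probability $\frac12$. By symmetry the two cases are equally likely, and $Y_1$ has the same distribution in both. The two conditional means of $|s|_G$ thus differ by $(T-1)/4$, and
\[
\Var|s|_G\ge\Var\E\big[\,|s|_G\bigm|s^{(1)}\big]=\frac{(T-1)^2}{64}>\frac T4\qquad\text{for }T\ge18 .
\]
For each such $T$, continuity lets us replace $(0,1)$ by a nearby positive vector, so the failure also occurs with finite logits.

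\section{Related Work}

\noindent\textbf{Bounding the green probability.} The watermark, the spike entropy, and the inequalities in Theorem~\ref{thm:main} and Lemma~\ref{lem:token} are due to \citet{kgw}, whose proof is the closest to ours. We take from it the ideas of conditioning on one token being green and of using Jensen's inequality. They apply that inequality to a function of the other $N-1$ probabilities, relying on its convexity and its invariance under permutations. They then evaluate the function at a flattened vector and eliminate $N$ through a chain of fractions. The denominator at the flattened vector is just $\E[Z\mid k\in G]$. Our simplification is to bound this number by linearity, which makes those steps unnecessary. The permutation argument reappears in \citet[Lemma~B.5]{waterpool}, and we know of no earlier proof of the spike entropy bound that avoids it.

Other analyses use other measures of spread. \citet{zhao} treat a fixed green list with a second-order Taylor expansion and a variance formula for sampling without replacement. \citet{ye} uses concavity to find the worst probability vector under a cap on its largest entry.

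\medskip
\noindent\textbf{Dependence between tokens.} It is already known that the colors are dependent. \citet{wang} model this with a variance inflation constant and observe overdispersion in experiments. \citet{cai} bound the type-II error in terms of the cumulative gain in green probability. Closest to Theorem~\ref{thm:onesided} is the sequential coupling of \citet{ye}, which compares the green count with a binomial variable when the green probability has a common lower bound at every position. Our hypothesis concerns only the average over positions. The tools in Appendix~\ref{app:onesided} are standard: orthogonality of martingale differences, and stopping a sum when its accumulated conditional mean reaches a given level.

\section{Conclusion}

The spike entropy arises because $c(1+zp_k)$ bounds the expected normalizer when token $k$ is green. The proof uses only that $\prob[k\in G]=\gamma$ and $\prob[i\in G\mid k\in G]\le\gamma$ for $i\ne k$. Both theorems therefore hold for pairwise independent colorings of the vocabulary, drawn afresh at each step. These include the independent Bernoulli lists studied by \citet{ceppi}.

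Like the original analysis, ours does not cover lists that are reused when a hashed context repeats. How much of the bound survives such reuse? And which natural conditions on a model restore the two-sided variance bound?

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first treat a single token.

\begin{lemma}\label{lem:token}
Fix a probability vector $p$, draw $G$ uniformly among the sets of size $\gamma N$, and sample a token from \eqref{eq:boost}. The probability $\mu$ that this token is green satisfies
\[
\mu\ge\frac{\gamma\alpha}{c}\,S(p,z)\ge\gamma .
\]
\end{lemma}

\begin{proof}
Given $k\in G$, each other token is green with probability $\frac{\gamma N-1}{N-1}\le\gamma$. Hence
\[
\E[Z\mid k\in G]\le1+(\alpha-1)\big(p_k+\gamma(1-p_k)\big)=c(1+zp_k).
\]
Since $\prob[k\in G]=\gamma$, Jensen's inequality for $1/x$ gives
\[
\mu=\sum_k\gamma\alpha p_k\,\E\Big[\frac1Z\Bigm|k\in G\Big]\ge\sum_k\frac{\gamma\alpha p_k}{c(1+zp_k)}=\frac{\gamma\alpha}{c}\,S(p,z).
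\]
The last sum is at least $\gamma$, because each denominator is at most $c(1+z)=\alpha$.
\end{proof}

The theorem follows by adding up the tokens.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m_t=\E Y_t$ and $m=\frac1T\sum_tm_t=\frac1T\E|s|_G$. The lemma, applied conditionally on $p^{(t)}$, gives $m_t\ge\frac{\gamma\alpha}{c}\E S(p^{(t)},z)\ge\gamma$. Averaging over $t$ yields $m\ge q$, which is \eqref{eq:mean}, and also $m\ge\gamma$. If the colors are uncorrelated, then
\[
\Var|s|_G=\sum_tm_t(1-m_t)=Tm(1-m)-\sum_t(m_t-m)^2\le Tm(1-m).
\]
As $x(1-x)$ decreases on $[\frac12,1]$, we may replace $m$ by $q$ when $q\ge\frac12$, and by $\gamma$ when $\gamma\ge\frac12$. This proves \eqref{eq:varq} and \eqref{eq:vargamma}.
\end{proof}

\section{Proof of Theorem~\ref{thm:onesided}}\label{app:onesided}

\begin{proof}
Let $\mathcal F_t$ record everything that happens before $G_t$ is drawn, including $p^{(t)}$, and put $\mu_t=\E[Y_t\mid\mathcal F_t]$. By Lemma~\ref{lem:token} and \eqref{eq:entropy}, with probability one $\mu_t\ge\gamma>0$ and $\sum_t\mu_t\ge Tq$.

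We count green tokens only until their conditional means add up to $Tq$. Define
\[
r_t=\min\Big\{\mu_t,\ Tq-\sum_{u<t}r_u\Big\},\qquad W_t=\frac{r_t}{\mu_t}\,Y_t,\qquad W=\sum_tW_t .
\]
By induction, $\sum_{u\le t}r_u=\min\{\sum_{u\le t}\mu_u,\,Tq\}$. So $0\le r_t\le\mu_t$ and $\sum_tr_t=Tq$. In particular $0\le W_t\le Y_t\le1$, and $W\le|s|_G$.

Both $r_t$ and $\mu_t$ are determined by $\mathcal F_t$. Given $\mathcal F_t$, the difference $D_t=W_t-r_t$ therefore has mean zero, and it has second moment at most $r_t-r_t^2$ because $W_t^2\le W_t$. For $u<t$, the difference $D_u$ is determined by $\mathcal F_t$, so $\E[D_uD_t]=0$. Since $W-Tq=\sum_tD_t$, we conclude that $\E W=Tq$ and
\[
\Var W=\sum_t\E D_t^2\le\E\sum_tr_t(1-r_t)=Tq(1-q)-\E\sum_t(r_t-q)^2\le Tq(1-q).\qedhere
\]
\end{proof}

\end{document}
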